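# Cross-Fitted Inference in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment with fixed propensity scores, the outcome regression of the augmented inverse-probability weighted estimator can be cross-fitted with any consistent learner. We ask whether this remains true when the assignment policy is learned from both folds. It does not. If the policy converges at rate $\varepsilon$ and the regression at rate $\delta$, the worst-case bias has exact order $\varepsilon^2/\log(1+\varepsilon/\delta)$, although every propensity score is known. Coverage can tend to zero even for the plug-in Neyman policy with histogram regression. Truncation provides a remedy. When propensities lie in $[1/k,1-1/k]$, a fraction $2/k$ of the opposite fold can be handed to an arbitrary learner. This gives exact unbiasedness, together with confidence intervals and asymptotic confidence sequences that need no rate conditions. The fraction is optimal: under any screening rule that retains more, the estimator can fail to converge at every polynomial rate.

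## 1 Introduction

An adaptive experiment uses its early subjects to decide how to randomize later ones. The Adaptive Augmented IPW (A2IPW) estimator of Kato et al. (2020) estimates the Average Treatment Effect (ATE) in such an experiment by scoring each subject with a regression fitted on earlier subjects. Cook et al. (2023) pair this estimator with a truncated policy and derive confidence intervals (CIs) and confidence sequences (CSs). Their implementation borrows *sequential sample splitting* from Waudby-Smith et al. (2021): each subject joins one of two folds and is scored by the model from the other fold. Their policy, however, is computed from both folds.

This combination raises a question. Early subjects are scored by poor regressions, and better ones become available later. With iid data, one simply rescores everyone using the latest model from the opposite fold. May we do the same here? The propensities are known, and no subject is in its own training set. The one remaining link is that a subject in one fold influences who is treated later in the other.

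Earlier work avoids this link. Hadad et al. (2021), Kato et al. (2021), Bibaut et al. (2021) and Saco (2026) prove guarantees for regressions trained on the past. So do Cook et al. (2023), whose theorems our counterexamples do not concern. Li and Owen (2023) obtain valid cross-fitting by running a separate policy in each fold, which must be arranged before the experiment starts. For other forms of dependence, Balkus et al. (2026) find that cross-fitting as if units were independent is often harmless. To our knowledge, neither the size of the error caused by a shared policy nor the amount of data that can safely be reused has been determined.

Our contributions are as follows.

- **The cost of cross-fitting.** We determine the worst-case bias up to constants (Theorems 1 and 2). If the policy and regression errors are $T^{-a}$ and $T^{-d}$, the usual central limit theorem is guaranteed exactly when $a+d>1/2$ and $a\ge 1/4$. We also find the leading bias term for the plug-in Neyman policy with histogram regression (Theorem 6).
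- **An optimal remedy.** Truncation at $1/k$ makes a fraction $2/k$ of the opposite fold safe for any learner, with no change to the design (Theorems 3 and 5). No larger fraction is safe, even if the policy and the regression both converge (Theorem 4).

Several of our tools are borrowed. Bounding bias by leaked information is an idea of Russo and Zou (2016). Our remedy adapts minorization splitting (Nummelin, 1978) and rejection sampling of bandit logs (Dudík et al., 2012). Its optimality proof uses a standard random-coding argument for list recovery, a notion from coding theory (Guruswami and Indyk, 2001).

## 2 Problem Setting and Fixed-Time Inference

### 2.1 Experimental Process

The triples $(X_t,Y_t(0),Y_t(1))$ are iid, with outcomes in $[0,1]$. The fold labels $B_t\in\{1,2\}$ are independent fair coins. Given the history $\Omega_{t-1}=(X_s,A_s,Y_s,B_s)_{s<t}$ and the context $X_t$, subject $t$ receives $A_t=1$ with known probability
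$$\pi_t=\pi_t(1\mid X_t,\Omega_{t-1})\in[1/k_t,\,1-1/k_t],$$
and we observe $Y_t=Y_t(A_t)$. The truncation levels are deterministic, with $2\le k_t\le k$.

The *record* of subject $t$ is $(t,X_t,A_t,Y_t)$. It does not include the logged propensity. A *learner* is a measurable map from a set of records and a fresh random seed to a function $g:\{0,1\}\times\mathcal X\to[0,1]$.

In asymptotic statements, $k$ and the population are fixed. The policy and the learner may depend on the sample size $T$, except that Section 3 concerns a single infinite experiment.

### 2.2 Estimating the Average Treatment Effect

**Additional notation.** Let $f(a,x)$ and $v(a,x)$ be the conditional mean and variance of $Y(a)$, and let $\theta_0=\mathbb E[Y(1)-Y(0)]$. Write $\|g\|^2=\sum_a\int g(a,x)^2\,d\mathbb P(x)$. The letters $c,C$ denote positive constants whose values may change.

**Estimators.** The score of subject $t$ under a regression $g$ is
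$$h_t(g)=\frac{A_t\{Y_t-g(1,X_t)\}}{\pi_t}-\frac{(1-A_t)\{Y_t-g(0,X_t)\}}{1-\pi_t}+g(1,X_t)-g(0,X_t).$$
Let $\hat f^{(b)}$ be fitted on all records in fold $b$ up to time $T$. The cross-fitted and oracle estimators are
$$\hat\theta^{\rm CF}_T=\frac1T\sum_{t=1}^Th_t\big(\hat f^{(3-B_t)}\big),\qquad \tilde\theta_T=\frac1T\sum_{t=1}^Th_t(f).$$

Fix a deterministic policy $\pi:\mathcal X\to[1/k,1-1/k]$. The policy and regression errors are
$$\hat\varepsilon_T^2=\frac1T\sum_{t=1}^T\{\pi_t-\pi(X_t)\}^2,\qquad \hat\delta_T^2=\frac12\sum_{b=1}^2\|\hat f^{(b)}-f\|^2 .$$
We assume that the efficiency bound under $\pi$,
$$\sigma^2=\mathbb E\left[\frac{v(1,X)}{\pi(X)}+\frac{v(0,X)}{1-\pi(X)}+\{f(1,X)-f(0,X)-\theta_0\}^2\right],$$
is positive. It is minimized by the Neyman policy, which assigns arm $a$ with probability proportional to $\sqrt{v(a,x)}$.

For any estimator $\hat\theta_T$ that averages scores, let $\hat\sigma_T^2$ be the sample variance of those scores. The Wald CI $\hat\theta_T\pm z_{1-\alpha/2}\hat\sigma_T/\sqrt T$ is asymptotically valid if
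$$\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}N(0,\sigma^2)\quad\text{and}\quad\hat\sigma_T^2\xrightarrow{p}\sigma^2. \tag{1}$$

### 2.3 Fixed-Time Confidence Intervals

For $\varepsilon,\delta>0$, define
$$\Gamma(\varepsilon,\delta)=\frac{\varepsilon^2}{\log(1+\varepsilon/\delta)},\qquad\text{so that}\qquad \varepsilon\delta\le\Gamma(\varepsilon,\delta)\le\varepsilon\delta+\varepsilon^2 .$$

**Theorem 1 (Upper bound).** *For any policy and learner with $\mathbb E\hat\varepsilon_T^2\le\varepsilon^2$ and $\mathbb E\hat\delta_T^2\le\delta^2$,*
$$|\mathbb E\hat\theta_T^{\rm CF}-\theta_0|\le 6k^2\,\Gamma(\varepsilon,\delta),\qquad \mathbb E|\hat\theta^{\rm CF}_T-\tilde\theta_T|\le 6k^2\,\Gamma(\varepsilon\vee T^{-1/2},\delta).$$
*If $\varepsilon,\delta\to0$ and $\sqrt T\,\Gamma(\varepsilon,\delta)\to0$, then $\hat\theta^{\rm CF}_T$ satisfies (1).*

Our lower bounds use the *flat population*, in which $X$ is uniform on $[0,1)$ and each $Y(a)$ is Bernoulli$(1/2)$, independently of $X$. Its Neyman policy is $\pi\equiv1/2$, for which $\sigma^2=1$.

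**Theorem 2 (Matching lower bound).** *There are absolute constants $c,C$ with the following property. Let $\varepsilon,\delta\in(0,1/4]$ and $T\varepsilon^2\ge C\log(2+\varepsilon/\delta)$. In the flat population, there are a policy with $|\pi_t-1/2|\le\varepsilon$ and a deterministic learner with $\|\hat f-f\|\le\delta$, both surely, such that*
$$\mathbb E\hat\theta_T^{\rm CF}-\theta_0\ge c\,\Gamma(\varepsilon,\delta).$$
*If $\varepsilon,\delta\to0$ and $\liminf\sqrt T\,\Gamma(\varepsilon,\delta)>0$, then the size condition eventually holds and $\sqrt T(\hat\theta_T^{\rm CF}-\theta_0)$ does not converge to $N(0,\sigma^2)$.*

The proofs are in Appendices A and B. In Theorem 2, the policy writes a description of early treatment imbalances into later assignments. The learner reads it from its own fold and overfits the other fold. The policy ignores the fold labels and the learner ignores the time stamps, so shuffling and splitting after the experiment does not help.

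**Remark 1 (A product rate with known propensities).** For $\varepsilon\le\delta$, the condition is $\varepsilon\delta=o(T^{-1/2})$. This resembles the condition for observational data in Chernozhukov et al. (2018), but here $\varepsilon$ measures how far a known policy moves. For $\varepsilon>\delta$, improving the regression helps only logarithmically.

### 2.4 The Role of Truncation

Draw iid uniform variables $U_t$, which can be done after the experiment. Call subject $t$ *released* if
$$U_t\le\frac{1}{k_t\,\pi_t(A_t\mid X_t,\Omega_{t-1})}. \tag{2}$$
Whatever the history and context, subject $t$ is released with treatment $a$ with probability $1/k_t$. A released record therefore says nothing about the past.

Let $\hat g_t$ be any $[0,1]$-valued regression computed from everything recorded before time $t$ and from the released records of later subjects in fold $3-B_t$. Define
$$\hat\theta_T^{\rm R}=\frac1T\sum_{t=1}^Th_t(\hat g_t).$$
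For this estimator, $\hat\delta_T^2$ denotes $T^{-1}\sum_t\|\hat g_t-f\|^2$.

**Theorem 3 (Released records are safe).** *For every policy and every such choice of regressions,*
$$\mathbb E\hat\theta_T^{\rm R}=\theta_0,\qquad T\,\mathbb E(\hat\theta^{\rm R}_T-\tilde\theta_T)^2\le2k\,\mathbb E\hat\delta_T^2 .$$
*If $\mathbb E\hat\varepsilon_T^2\to0$ and $\mathbb E\hat\delta_T^2\to0$, at any rates, then $\hat\theta_T^{\rm R}$ satisfies (1).*

The proof is in Appendix A. Ignoring all later records recovers the A2IPW estimator. Using them, with $k_t\equiv k$, gives even the first subject a training set of about $T/k$ records.

Could a more careful rule keep more? A *screening rule* selects a subset $S_b$ of each fold $b$. It may be randomized, and it may depend on all the data, the population, the policy and the learner, but not on the learner's seeds. Let $\hat\theta^S_T$ be the cross-fitted estimator with $\hat f^{(b)}$ trained on $S_b$. Rule (2) is a screening rule that retains a fraction $2/k$, and Theorem 3 applies to it.

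**Theorem 4 (The fraction $2/k$ is optimal).** *Fix $k_t\equiv k>2$ and $\eta\in(0,1)$. In the flat population, for all large $T$, there are a policy with $\mathbb E\hat\varepsilon_T^2\le1/\log T$ and a learner whose output always satisfies $\|\hat f-f\|\le1/\log T$, such that*
$$\mathbb P\Big(|\hat\theta_T^S-\theta_0|>(\log T)^{-8}\Big)\ \ge\ \frac12\,\mathbb P\Big(|S_1|+|S_2|\ge(2/k+\eta)T\Big)-o(1),$$
*uniformly over all screening rules.*

The proof is in Appendix C. A rule that keeps too many records reveals some places where a propensity was not at its floor. With a suitable policy, this partial information nearly identifies the early imbalances.

## 3 Anytime-Valid Inference with Refitted Regressions

Suppose that all scores are recomputed at every time $T$. Following Waudby-Smith et al. (2021), intervals $\hat\theta_T\pm w_T$ form a $(1-\alpha)$ *asymptotic confidence sequence* (AsympCS) if there are $w_T^*$ with $w_T^*/w_T\to1$ almost surely and $\mathbb P(\forall T:|\hat\theta_T-\theta_0|\le w_T^*)\ge1-\alpha$. For fixed $\rho>0$, we use their half-width
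$$w_T=\sqrt{\frac{2(T\hat\sigma_T^2\rho^2+1)}{T^2\rho^2}\log\frac{\sqrt{T\hat\sigma_T^2\rho^2+1}}{\alpha}} .$$

**Theorem 5 (Asymptotic CS).** *If $\hat\varepsilon_T\to0$ and $\hat\delta_T\to0$ almost surely, then $\hat\theta_T^{\rm R}\pm w_T$ is a $(1-\alpha)$-AsympCS for $\theta_0$.*

*The same holds for $\hat\theta^{\rm CF}_T\pm w_T$ under one further condition: almost surely, $\hat\varepsilon_T\le\varepsilon_T$ and $\hat\delta_T\le\delta_T$ eventually, for deterministic sequences with $\delta_T\to0$ and $\Gamma(\varepsilon_T,\delta_T)=o(\sqrt{\log T/T})$.*

The proof is in Appendix D.

## 4 Bernoulli Outcomes under the Plug-In Policy

The policies in Theorems 2 and 4 are built to leak information. We now show that a standard policy also invalidates cross-fitting.

Partition $\mathcal X$ into $J$ cells of equal probability, and let $m=T/J$. Let $Y(a)$ be Bernoulli$(p_a)$, independently of $X$, with $v_a=p_a(1-p_a)>0.01$. The learner returns the mean outcome for each arm and cell, or $1/2$ if there are no data.

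The policy is the truncated plug-in policy of Cook et al. (2023), with their variance floor. Let $\hat p_a$ be the same cell mean, computed from all earlier subjects, and set $\hat v_a=\hat p_a(1-\hat p_a)\vee0.01$. Then
$$\pi_t=\Phi(\hat p_0,\hat p_1):=\left(\frac{\sqrt{\hat v_1}}{\sqrt{\hat v_0}+\sqrt{\hat v_1}}\vee\frac1k\right)\wedge\left(1-\frac1k\right).$$
Assume that both Neyman probabilities $\phi_a=\sqrt{v_a}/(\sqrt{v_0}+\sqrt{v_1})$ exceed $1/k$.

**Theorem 6 (Bias under the plug-in policy).** *If $m\to\infty$, then*
$$\mathbb E\hat\theta_T^{\rm CF}-\theta_0=\frac{\beta+o(1)}{m^2},\qquad \beta=\frac{v_1(1-2p_0)}{2v_0}-\frac{v_0(1-2p_1)}{2v_1}.$$
*Moreover, $\sqrt T(\hat\theta_T^{\rm CF}-\mathbb E\hat\theta_T^{\rm CF})\xrightarrow{d}N(0,\sigma^2)$ and $\hat\sigma_T^2\xrightarrow{p}\sigma^2$, where $\sigma=\sqrt{v_0}+\sqrt{v_1}$.*

*Hence, when $\beta\neq0$, the coverage of the Wald CI tends to $1-\alpha$ if and only if $m/T^{1/4}\to\infty$. It tends to zero if $m/T^{1/4}\to0$.*

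The proof is in Appendix E. For example, $p_0=0.5$ and $p_1=0.1$ give $\beta=-10/9$. A histogram tuned for Lipschitz regression in $d$ dimensions has $m\asymp T^{2/(d+2)}$, so coverage vanishes when $d\ge7$. The A2IPW estimator with the same learner is efficient whenever $m\to\infty$.

Sample means are known to be biased under adaptive sampling (Nie et al., 2018). Theorem 6 identifies the part of that bias which survives both cross-fitting and augmentation with the true propensities. It is much smaller than the worst case in Theorem 1.

## 5 Conclusion

A policy shared between folds makes the validity of cross-fitting depend on convergence rates, and $\Gamma(\varepsilon,\delta)$ gives the exact order of the worst-case bias. Truncation removes this dependence for a fraction $2/k$ of the data and for no larger fraction.

Our results assume bounded outcomes, and the asymptotic statements assume bounded $k$. They concern the A2IPW score with a black-box regression. We do not know whether released records can also tighten nonasymptotic betting CSs.

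## A Proofs of Theorems 1 and 3

### A.1 High-Level Roadmap

We show that the error contributed by one fold is a martingale whenever its future training records are independent of the past. This holds for released records. For full cross-fitting it holds after a change of measure, whose cost is controlled by $\hat\varepsilon_T$.

With $\Delta_a=g(a,X_t)-f(a,X_t)$, define
$$r_t(g):=h_t(g)-h_t(f)=\Big(1-\frac{A_t}{\pi_t}\Big)\Delta_1-\Big(1-\frac{1-A_t}{1-\pi_t}\Big)\Delta_0 .$$
This equals $-(A_t-\pi_t)\{\Delta_1/\pi_t+\Delta_0/(1-\pi_t)\}$. For fixed $g$, we therefore have
$$|r_t(g)|\le k,\qquad \mathbb E[r_t(g)\mid\Omega_{t-1}]=0,\qquad \mathbb E[r_t(g)^2\mid\Omega_{t-1}]\le k\|g-f\|^2, \tag{3}$$
where the last bound uses Cauchy–Schwarz.

For either estimator, let $R_b$ and $V_b$ be the sums of $r_t$ and $r_t^2$ over fold $b$. Then $T(\hat\theta_T-\tilde\theta_T)=R_1+R_2$. Let $\mathcal F_t$ be generated by the learner's seeds and all variables of the first $t$ subjects.

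### A.2 Two Lemmas

**Lemma 1 (Looking ahead).** *Fix $b$. Suppose that $O_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, determines $B_t$, and is constant on $\{B_t=b\}$. Suppose that subjects in fold $b$ are assigned by $\pi_t$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(O_1,\dots,O_T)$.*

*If $g_t$ is $\mathcal G_{t-1}$-measurable, then $\mathbb 1[B_t=b]\,r_t(g_t)$ is a martingale difference sequence (MDS) for $(\mathcal G_t)$. Its conditional variance is at most $k\,\mathbb 1[B_t=b]\,\|g_t-f\|^2$.*

*Proof.* By induction, $(O_{t+1},\dots,O_T)$ is independent of $\mathcal F_t$. Conditioning on it does not change the law of $(X_t,A_t)$ given $\mathcal F_{t-1}$ and $O_t$. On $\{B_t=b\}$, the variable $O_t$ reveals only the label. Now apply (3). ∎

Let $\psi(u)=e^u-1-u$.

**Lemma 2 (Exponential bounds).** *Let $u>0$, and let $Z$ be any of*
$$\pm uR_b/k-\psi(u)T\hat\delta_T^2,\qquad V_b/k^2-2T\hat\delta_T^2 .$$
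*For $\hat\theta^{\rm R}_T$, we have $\mathbb Ee^{Z}\le1$. For $\hat\theta_T^{\rm CF}$, we have $\mathbb E\exp(Z/2-kT\hat\varepsilon_T^2)\le1$.*

*Proof.* For $\hat\theta^{\rm R}_T$, let $O_t$ consist of $B_t$ and, if subject $t$ is released and $B_t\ne b$, its record. By (2), the conditional law of $O_t$ given $\mathcal F_{t-1}$ is deterministic. Lemma 1 applies, and the conditional variances sum to at most $2kT\hat\delta_T^2\le k^2T\hat\delta_T^2$. Now use
$$e^{ux}\le1+ux+\psi(u)x^2\quad(|x|\le1),\qquad e^x\le1+2x\quad(0\le x\le1),$$
with $x=\pm r_t/k$ and $x=r_t^2/k^2$ respectively. The resulting exponential supermartingales give $\mathbb Ee^Z\le1$.

For $\hat\theta^{\rm CF}_T$, let $\mathbb Q$ be the law of the experiment in which subjects outside fold $b$ are assigned by $\pi$, while fold $b$ still follows $\pi_t$. Let $O_t$ consist of $B_t$ and, if $B_t\neq b$, the record of subject $t$. Under $\mathbb Q$, Lemma 1 applies with $g_t=\hat f^{(3-b)}$. The same variance bound holds, so $\mathbb E_{\mathbb Q}e^Z\le1$.

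The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ is the product of the ratios of assignment probabilities over subjects outside fold $b$. Given $\mathcal F_{t-1}$, $X_t$ and $B_t\neq b$, the factor for subject $t$ has $\mathbb P$-mean
$$1+\frac{\{\pi_t-\pi(X_t)\}^2}{\pi(X_t)\{1-\pi(X_t)\}}\le\exp\big(2k\{\pi_t-\pi(X_t)\}^2\big).$$
Hence $\mathbb E[\Lambda e^{-2kT\hat\varepsilon_T^2}]\le1$. Also $\mathbb E[e^Z/\Lambda]=\mathbb E_{\mathbb Q}e^Z\le1$. Cauchy–Schwarz completes the proof. ∎

### A.3 Finite-Sample Bounds

For $\hat\theta^{\rm R}_T$, Lemma 1 gives $\mathbb ER_b=0$ and $\mathbb ER_1^2+\mathbb ER_2^2\le kT\,\mathbb E\hat\delta_T^2$. Since $\tilde\theta_T$ is unbiased, the displayed claims of Theorem 3 follow.

For $\hat\theta_T^{\rm CF}$, choose $u=\log(1+\varepsilon/\delta)$. Then $\psi(u)\delta^2\le\varepsilon^2/2$, because $x-\log(1+x)\le x^2/2$. Lemma 2 and Jensen's inequality give
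$$u|\mathbb ER_b|/k\le(2k+\tfrac12)T\varepsilon^2 .$$
Adding the exponential bounds for the two signs before applying Jensen's inequality gives
$$u\,\mathbb E|R_b|/k\le(2k+\tfrac12)T\varepsilon^2+2\log2 .$$
Apply the second bound with $\varepsilon\vee T^{-1/2}$ in place of $\varepsilon$. Summing over $b$ and using $4k^2+4k\le6k^2$ proves both inequalities of Theorem 1.

### A.4 Central Limit Theorem

The variables $z_t=h_t(f)-\theta_0$ form a bounded MDS. Their conditional variance $\sigma_t^2$ is the expression for $\sigma^2$ with the current policy in place of $\pi$. Therefore
$$\mathbb E\Big|T^{-1}\sum_t\sigma_t^2-\sigma^2\Big|\le C(\mathbb E\hat\varepsilon_T^2)^{1/2}\to0 .$$
The martingale central limit theorem and law of large numbers give (1) for $\tilde\theta_T$.

Under the hypotheses of either theorem, Section A.3 shows that $\sqrt T(\hat\theta_T-\tilde\theta_T)\to0$ in probability. For Theorem 1, this uses $\sqrt T\,\Gamma(T^{-1/2},\delta)\le\delta+T^{-1/2}$. Finally, Lemma 2 gives
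$$\mathbb EV_b/T\le C\,\mathbb E(\hat\delta_T^2+\hat\varepsilon_T^2)\to0, \tag{4}$$
so the sample variances of the feasible and oracle scores have the same limit. ∎

## B Proof of Theorem 2

### B.1 Construction

Set
$$L=\lceil\varepsilon^2/\delta^2\rceil,\qquad J=\Big\lfloor\frac{T\varepsilon^2}{40\log(16L)}\Big\rfloor,\qquad m=T/J .$$
The size condition ensures $J\ge1$, so $40\log(16L)\le m\varepsilon^2\le80\log(16L)$. Call subject $t$ *early* if $t\le\lfloor T/2\rfloor$, and *late* otherwise.

Divide $[0,1/2)$ into equal intervals $I_1,\dots,I_J$, and $[1/2,1)$ into equal intervals $I_1',\dots,I_J'$. Inside $I_j$, choose $L$ disjoint windows $I_{j\ell}$ of length $\delta^2/J$. They fit because $L\delta^2\le\varepsilon^2+\delta^2\le1/2$. On $I'_j$, choose $2L$ orthogonal $\pm1$-valued functions $c_w$, indexed by messages $w=(\ell,s)\in\{1,\dots,L\}\times\{\pm1\}$.

**The policy.** Early subjects have $\pi_t=1/2$. Let $S_{j\ell}$ be the sum of $1-2A_t$ over early subjects in $I_{j\ell}$, and let $S^b_{j\ell}$ be the part from fold $b$. Let $w_j=(\ell,s)$ maximize $sS_{j\ell}$, and call the maximum $G_j$. Late subjects have $\pi_t=1/2+\varepsilon c_{w_j}(X_t)$ on $I_j'$, and $\pi_t=1/2$ on $[0,1/2)$.

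**The learner.** Let $\hat w_j=(\hat\ell,\hat s)$ maximize $\sum(2A_t-1)c_w(X_t)$, where the sum is over the learner's records in $I'_j$. Return $g(1,x)=(1+\hat s)/2$ on each selected window $I_{j\hat\ell}$, and $g=1/2$ everywhere else. Then $\|g-f\|=\delta/2$. Ties are broken in a fixed order.

### B.2 Decoding

Let $\mathcal E$ be generated by the indices, contexts, treatments and labels of the early subjects in $[0,1/2)$. It determines every $w_j$ and $S^b_{j\ell}$. Fix $j$, $b$ and $w\ne w_j$. Given $\mathcal E$, the variables
$$\mathbb 1[B_t=b,\ X_t\in I_j']\,(2A_t-1)(c_{w_j}-c_w)(X_t),\qquad t\le T,$$
are independent and bounded by 2. Their variances sum to at most $m$. Each early term has mean zero and each late term has mean $\varepsilon/(2J)$, so the means sum to at least $m\varepsilon/4$.

By Bernstein's inequality, their sum is nonpositive with probability at most $e^{-m\varepsilon^2/40}$. A union bound over $w$ shows that, given $\mathcal E$, each fold decodes $w_j$ incorrectly with probability at most $1/8$.

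### B.3 Size of the Error

Write $R_1+R_2=R'+R''$, separating early and late subjects. Only subjects in $[0,1/2)$ contribute. The late treatments there are fair coins that affect neither the policy nor the fits. The positions of these late subjects within $[0,1/2)$ do not affect the fits either. Thus $\mathbb ER''=0$ and $\mathbb E(R'')^2\le T\delta^2$.

For the early subjects,
$$2R'\ge\sum_jG_j-2\sum_{j,b}\mathbb 1[\text{fold }3-b\text{ decodes }w_j\text{ incorrectly}]\,\max_\ell|S^b_{j\ell}| .$$
Averaging over the treatments of the other fold and applying Jensen's inequality gives $\mathbb E\max_\ell|S_{j\ell}^b|\le\mathbb EG_j$. Consequently, $\mathbb ER'\ge J\,\mathbb EG_1/4$.

Each $S_{j\ell}$ has variance $\mu=\lfloor T/2\rfloor\delta^2/J\in[m\delta^2/3,\,m\delta^2/2]$, and $L\mu\ge1$. A sum $S$ of independent symmetric $\{-1,0,1\}$-valued variables with total variance $\nu\ge1$ has $\mathbb ES^4\le4\nu^2$. By Hölder's inequality, $\mathbb E|S|\ge\sqrt\nu/2$ and $\mathbb P(S\neq0)\ge1/4$. We distinguish two cases.

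- If $\varepsilon\le\delta$, then $L=1$. Put $\gamma=\sqrt\mu$. We have $\mathbb EG_j\ge\gamma/2$ and $\mathbb E(S_{j1}^b)^2\le\gamma^2$.
- If $\varepsilon>\delta$, put $\gamma=1$. Taking $S=\sum_\ell S_{j\ell}$ gives $\mathbb EG_j\ge1/4$. If $N_\ell$ counts the early subjects in $I_{j\ell}$, then $\max_\ell(S_{j\ell}^b)^2\le1+2\sum_\ell N_\ell(N_\ell-1)$. The right side has mean at most $1+2L\mu^2\le C$, since $\mu\le80\log(16L)/L$.

In both cases $J\gamma\asymp T\Gamma(\varepsilon,\delta)$. Therefore $\mathbb ER'\ge cT\Gamma$, which proves the bias bound. Minkowski's inequality also gives $\mathbb E(R')^2\le C(T\Gamma)^2$. By Paley–Zygmund, $\mathbb P(R'\ge cT\Gamma)\ge c$.

### B.4 Failure of the Central Limit Theorem

Suppose that $\varepsilon,\delta\to0$ and $\sqrt T\Gamma\ge c$. If $\varepsilon\le\delta$, then $T\varepsilon^2\ge c/\delta^2$. Otherwise, $T\varepsilon^2/\log(2+\varepsilon/\delta)\asymp T\Gamma$. Both quantities diverge, so the size condition eventually holds. By Section B.3, $D_T=(R_1+R_2)/\sqrt T$ does not tend to zero in probability.

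The variable $D_T$ depends only on the contexts, treatments and labels. Given these, $\sqrt T(\tilde\theta_T-\theta_0)$ is a normalized sum of independent, bounded, centered variables, and its variance tends uniformly to 1. Hence
$$\mathbb Ee^{is\sqrt T(\hat\theta_T^{\rm CF}-\theta_0)}=e^{-s^2/2}\,\mathbb Ee^{isD_T}+o(1).$$
Convergence to $N(0,1)$ would force $D_T\to0$ in probability, a contradiction. ∎

## C Proof of Theorem 4

Put $\ell=\log T$, $W=\lfloor T/\ell^2\rfloor$, $n=\lfloor T/\ell^4\rfloor$ and $K=\lceil\ell^2\rceil$. Divide $[0,1)$ into $W$ equal *bins* and, separately, into $n$ equal *cells*. We identify $u\in\{\pm1\}^n$ with a step function on the cells.

### C.1 A Codebook

We need sets $C_u\subset\{1,\dots,W\}\times\{0,1\}$ of bin–arm pairs, with at most one arm per bin, that satisfy two properties.

1. Every $C_u$ has at most $3W/\ell$ elements.
2. Every set $H$ of bin–arm pairs that meets at least $\eta W/4$ bins is disjoint from fewer than $K$ of the sets $C_u$.

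Independently for each $u$ and each bin, include arm 0 with probability $1/\ell$, arm 1 with probability $1/\ell$, and neither otherwise. Property 1 fails with probability at most $2^ne^{-cW/\ell}$.

A given $C_u$ avoids a given $H$ as in Property 2 with probability at most $e^{-\eta W/(4\ell)}$. Property 2 therefore fails with probability at most
$$4^W\,2^{nK}\,e^{-K\eta W/(4\ell)} .$$
Both bounds tend to zero, since $n=o(W/\ell)$ and $K/\ell\to\infty$. Fix a codebook with both properties.

### C.2 Policy and Learner

The first $n$ subjects have $\pi_t=1/2$. Let $D_i$ be the sum of $1-2A_t$ over those of them in cell $i$. Let $u_i^*$ be the sign of $D_i$, with $u_i^*=1$ if $D_i=0$.

A later subject in bin $i$ receives arm $a$ with probability $1/k$ if $(i,a)\in C_{u^*}$. In bins not met by $C_{u^*}$, we set $\pi_t=1/2$. Property 1 gives $\mathbb E\hat\varepsilon_T^2\le1/\ell$.

Put $w=T/(2W)$. The learner forms the set $H$ of bin–arm pairs for which it has more than $(1/k+\eta/4)w$ records, and the list $\mathcal U=\{u:C_u\cap H=\emptyset\}$. Its seed supplies independent fair signs $\zeta_u$. If $|\mathcal U|\le K$, it returns
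$$g(0,x)=\frac12,\qquad g(1,x)=\frac12+\frac1{\ell K}\sum_{u\in\mathcal U}\zeta_u\,u(x).$$
Otherwise it returns $g\equiv1/2$. In both cases $\|g-f\|\le1/\ell$.

### C.3 Analysis

The following events do not involve the screening rule. Each has probability $1-o(1)$.

**(i)** *In each fold, every bin has at most $2w$ subjects, and every pair in $C_{u^*}$ has at most $(1/k+\eta/4)w$.*

The first $n$ subjects contribute a binomial count with mean at most 1 to each bin. Given $u^*$, the remaining counts are binomial, with means at most $w$ and $w/k$ respectively. Since $w\ge\ell^2/2$, Chernoff bounds give a total failure probability of $O(We^{-c\ell^2})$.

**(ii)** *For both $b$, we have $Q_b:=\sum_{t:B_t=b}(1-A_t/\pi_t)u^*(X_t)\ge n/7$.*

The number of cells holding exactly one of the first $n$ subjects has mean at least $n/e$. By the bounded differences inequality, $\sum_i|D_i|\ge n/3$ with probability $1-o(1)$. The labels are independent of these subjects' contexts and treatments, so their contribution to $Q_b$ is $\frac12\sum_i|D_i|+O_{\mathbb P}(\sqrt n)$. The remaining terms form a bounded MDS, whose sum is $O_{\mathbb P}(\sqrt T)=o_{\mathbb P}(n)$.

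Suppose that (i) and (ii) hold and that $|S_1|+|S_2|\ge(2/k+\eta)T$. Some fold $b$ then has $|S_b|\ge(2/k+\eta)wW$. If its set $H$ meets $n_H$ bins, then
$$|S_b|\le2w\,n_H+(2/k+\eta/2)wW,$$
so $n_H\ge\eta W/4$. Property 2 gives $|\mathcal U|<K$. Screening can only reduce counts, so (i) gives $u^*\in\mathcal U$.

It follows that $\hat\theta_T^S$ is affine in the sign $\zeta_{u^*}$ of this fit, with coefficient
$$\frac{Q_{3-b}}{T\ell K}\ge\frac{n}{7T\ell K}>\ell^{-8}$$
for large $T$. This sign is fair given the experiment, the selected sets and all other signs. At least one of its two values gives $|\hat\theta_T^S-\theta_0|>\ell^{-8}$. ∎

## D Proof of Theorem 5

We use the following special case of the Lindeberg-type martingale AsympCS theorem of Waudby-Smith et al. (2021). Suppose that uniformly bounded observations have conditional mean $\theta_0$ given the past, and that their sample variance converges almost surely to a positive constant. Then their running mean, with half-width $w_T$, is a $(1-\alpha)$-AsympCS for $\theta_0$.

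The strong law for bounded MDSs and $\hat\varepsilon_T\to0$ imply $T^{-1}\sum_t\sigma_t^2\to\sigma^2$. The oracle sample variance therefore tends to $\sigma^2$ almost surely. So there is a nonasymptotic CS $\tilde\theta_T\pm w_T^*$ with $w_T^*\sim\sigma\sqrt{\log T/T}$.

Apply Markov's inequality and Borel–Cantelli to Lemma 2. For any deterministic $u_T>0$, almost surely and for all large $T$,
$$\begin{aligned}u_T|R_b|/k&\le\psi(u_T)T\hat\delta_T^2+2kT\hat\varepsilon_T^2+4\log T,\\ V_b/k^2&\le2T\hat\delta_T^2+2kT\hat\varepsilon_T^2+4\log T.\end{aligned}$$
The terms in $\hat\varepsilon_T$ are absent for $\hat\theta_T^{\rm R}$. The second line gives $\hat\sigma_T^2\to\sigma^2$, so $w_T\sim w_T^*$.

For $\hat\theta^{\rm R}_T$, take $u_T=M\sqrt{\log T/T}$. Since $\psi(u)\le u^2$ for $u\le1$, we get $\limsup|R_b|/\sqrt{T\log T}\le4k/M$ for every integer $M$.

For $\hat\theta_T^{\rm CF}$, take $e_T=\varepsilon_T\vee\sqrt{\log T/T}$ and $u_T=\log(1+e_T/\delta_T)$. Then
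$$|R_b|/T\le C\,\Gamma(e_T,\delta_T)=o\big(\sqrt{\log T/T}\big).$$

In both cases, $\hat\theta_T\pm(w_T^*+|\hat\theta_T-\tilde\theta_T|)$ is a nonasymptotic CS whose half-width is almost surely asymptotic to $w_T$. ∎

## E Proof of Theorem 6

### E.1 Proof Outline and Basic Estimates

Given their sample sizes, the cells are independent experiments. We compute the bias in one cell through the likelihood ratio caused by inserting one subject, and then sum over cells.

Within a cell, let $N_{a,s}$ count arm $a$ among the first $s$ subjects. Define
$$M_{a,s}=\sum_{i\le s}\mathbb 1[A_i=a](Y_i-p_a),\qquad e_{a,s}=\hat p_{a,s}-p_a,\qquad \xi_s=\frac{A_s-\pi_s}{\pi_s(1-\pi_s)} .$$
Write $O_*(x)$ for a variable whose $L^r$ norm is at most $C_rx$ for every finite $r$. The function $\Phi$ is Lipschitz, and it is smooth near $(p_0,p_1)$. Let $\Phi_a$ be its partial derivative in $p_a$ at that point.

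Since $N_{a,s}$ stochastically dominates Binomial$(s,1/k)$, we have $(N_{a,s}+1)^{-1}=O_*(1/s)$. Azuma's inequality gives $M_{a,s}=O_*(\sqrt s)$. It follows successively that
$$\begin{gathered}e_{a,s}=O_*(s^{-1/2}),\qquad \pi_s-\phi_1=O_*(s^{-1/2}),\qquad N_{a,s}-\phi_as=O_*(\sqrt s),\\ e_{a,s}=\frac{M_{a,s}}{\phi_as}+O_*(1/s).\end{gathered}\tag{5}$$

Let $d_s^{a,y}$ be the change in $\pi_s$ caused by adding a record with arm $a$ and outcome $y$ to the first $s-1$ records. This addition moves $\hat p_a$ by $(y-\hat p_{a,s-1})/(N_{a,s-1}+1)$. Hence $|d_s^{a,y}|\le C/(N_{a,s-1}+1)$.

A bar will denote averaging over $y\sim$ Bernoulli$(p_a)$. Both arguments of $\Phi$ lie in its smooth neighborhood, except with probability smaller than any power of $1/s$. Taylor expansion and (5) give
$$d_s^{a,y}=\frac{\Phi_a(y-p_a)}{\phi_as}+O_*(s^{-3/2}),\qquad \bar d_s^{\,a}=-\frac{\Phi_ae_{a,s-1}}{\phi_as}+O_*(s^{-2}). \tag{6}$$

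### E.2 Inserting One Subject

Inserting the record $(a,y)$ just before subject $t$ changes the law of subjects $t,\dots,s$ by the likelihood ratio
$$L_{t,s}^{a,y}=\prod_{i=t}^s(1+d_i^{a,y}\xi_i).$$

**Lemma 3.** *There is $q_*>1$ such that, uniformly in $s\ge t$,*
$$\|L_{t,s}^{a,y}-1\|_{L^{q_*}}\le Ct^{-1/2},\qquad\|\bar L^a_{t,s}-1\|_{L^{q_*}}\le C/t .$$

*Proof.* Let $q\in(1,2]$, $N=N_{a,i-1}$ and $\lambda=1+d_i^{a,y}\xi_i$. Condition on the past. Jensen's inequality under the law tilted by $\lambda$ gives
$$\mathbb E\lambda^q\le(\mathbb E\lambda^2)^{q-1}\le1+\frac{C_1(q-1)}{(N+1)^2}.$$
Truncation gives $\mathbb E[\lambda^q\mathbb 1[A_i=a]]\ge k^{-2}$. For $F(N)=1+1/(N+1)$, it follows that
$$\mathbb E[\lambda^qF(N_{a,i})]\le F(N)+\frac{2C_1(q-1)-1/(2k^2)}{(N+1)^2}.$$
For $q$ close enough to 1, the process $(L^{a,y}_{t,s})^qF(N_{a,s})$ is therefore a supermartingale, and $\mathbb E(L^{a,y}_{t,s})^q\le2$. Doob's inequality bounds $\sup_sL^{a,y}_{t,s}$ in $L^q$.

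Fix $1<q_*<q'<q$. By (6), $\{\sum_{i\ge t}(d_i^{a,y})^2\}^{1/2}=O_*(t^{-1/2})$. The Burkholder–Davis–Gundy and Hölder inequalities give $\|\sup_s|L^{a,y}_{t,s}-1|\|_{L^{q'}}\le Ct^{-1/2}$.

The increments of $\bar L^a_{t,\cdot}$ are $\kappa^a_{t,i}\xi_i$, where
$$\kappa_{t,i}^a=\bar d_i^{\,a}+\overline{(L_{t,i-1}^{a,y}-1)\,d_i^{a,y}} . \tag{7}$$
The square function of the first part is $O_*(1/t)$, because $\bar d^{\,a}_i=O_*(i^{-3/2})$. That of the second part has $L^{q_*}$ norm at most $Ct^{-1/2}\cdot t^{-1/2}$. A second application of Burkholder–Davis–Gundy proves the lemma. ∎

### E.3 Bias in One Cell

Consider a cell with $n+1$ subjects. The policy ignores the labels. Averaging over them therefore replaces the arm-1 fit for subject $t$ by the mean $\hat p_1^{-t}$ of all other treated subjects. The exception is when the opposite fold contains none of them, which has probability $O(e^{-cn})$. Up to $O(ne^{-cn})$, the contribution of arm 1 to $\mathbb E\sum_tr_t$ is
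$$b_n=\sum_{t=1}^{n+1}\mathbb E\big[(1-A_t/\pi_t)(\hat p_1^{-t}-p_1)\big].$$

Integrating over $A_t$ gives weight $1-\pi_t$ to arm 0 and weight $-(1-\pi_t)$ to arm 1. Changing measure to the experiment with $n$ subjects yields
$$b_n=\mathbb E[e_{1,n}K_n],\qquad K_s=\sum_{t\le s}(1-\pi_t)(\bar L^0_{t,s}-\bar L^1_{t,s}).$$
Here $K_s=\sum_{i\le s}H_i\xi_i$ is a martingale, with predictable coefficients
$$H_i=\sum_{t\le i}(1-\pi_t)(\kappa^0_{t,i}-\kappa^1_{t,i}).$$
Lemma 3 gives $\|K_s\|_{L^{q_*}}\le C\log(s+1)$.

Let $D_n=\sum_{s\le n}(A_s-\pi_s)$. By (5) and Taylor expansion,
$$e_{1,n}=\frac{M_{1,n}}{\phi_1n}-\frac{M_{1,n}(N_{1,n}-\phi_1n)}{(\phi_1n)^2}+O_*(n^{-3/2}),$$
$$N_{1,n}-\phi_1n=D_n+\sum_a\frac{\Phi_a}{\phi_a}\sum_{s<n}\frac{M_{a,s}}s+O_*(\log n).$$

The increments of $M_a$ have mean zero given the past and the current treatment. The increments of $D$ and $K$ are determined by this information. The increments of $M_0$ and $M_1$ have product zero. Expanding products one step at a time therefore gives, for $s\le n$,
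$$\begin{aligned}\mathbb E[M_{1,n}K_n]&=\mathbb E[M_{1,n}M_{0,s}K_n]=0,\\ \mathbb E[M_{1,n}M_{1,s}K_n]&=v_1\mathbb E[(N_{1,s}-\phi_1s)K_s]=O(\sqrt s\log(s+1)),\\ \mathbb E[M_{1,n}D_nK_n]&=\sum_{i\le n}\mathbb E[M_{1,i-1}H_i].\end{aligned}$$
Together with Hölder's inequality, these identities imply
$$b_n=-\frac1{(\phi_1n)^2}\sum_{s\le n}\mathbb E[M_{1,s-1}H_s]+O(n^{-3/2}\log^2n). \tag{8}$$

Split $H_s$ according to (7). In the second part, replace $d_s^{a,y}$ by its deterministic leading term from (6). By Lemma 3, this changes $\mathbb E[M_{1,s-1}H_s]$ by at most
$$C\sqrt s\cdot s^{-3/2}\sum_{t\le s}t^{-1/2}=O(s^{-1/2}).$$
What remains of that part contributes zero, because the martingale $(1-\pi_t)(L^{a,y}_{t,\cdot}-1)$ is orthogonal to $M_1$.

By (5) and (6), the first part of $H_s$ equals
$$\frac{\phi_0}{s}\left(\frac{\Phi_1M_{1,s-1}}{\phi_1^2}-\frac{\Phi_0M_{0,s-1}}{\phi_0^2}\right)+O_*(1/s).$$
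Since $\mathbb EM_{1,s}^2\sim v_1\phi_1s$ and $\mathbb E[M_{0,s}M_{1,s}]=0$, we obtain $\mathbb E[M_{1,s-1}H_s]\to\phi_0\Phi_1v_1/\phi_1$.

Differentiation gives $\Phi_1=\phi_0\phi_1(1-2p_1)/(2v_1)$, and $\phi_0^2/\phi_1^2=v_0/v_1$. Thus (8) yields
$$nb_n\to-\frac{v_0(1-2p_1)}{2v_1}.$$
Arm 0 is symmetric and enters with the opposite sign. If $\tau(n)$ denotes $\mathbb E\sum_tr_t$ in a cell with $n$ subjects, then $n\tau(n)\to\beta$. In particular, $|\tau(n)|\le C/(n+1)$.

### E.4 Summing over Cells

Each cell size $n_j$ is Binomial$(T,1/J)$, with mean $m\to\infty$. Chernoff bounds give $m\,\mathbb E\tau(n_j)\to\beta$. The bias of the estimator is $(J/T)\,\mathbb E\tau(n_1)$, as claimed.

Given $n_j$, the sum of $r_t$ in cell $j$ consists of four products, one for each arm and fold. Each multiplies a martingale sum of size $O_*(\sqrt{n_j})$ by a regression error of size $O_*((n_j+1)^{-1/2})$. Its conditional second moment is therefore bounded.

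The Efron–Stein inequality, applied to the subjects' cell memberships, gives
$$\operatorname{Var}\Big(\sum_j\tau(n_j)\Big)\le CT\,\mathbb E(N+1)^{-2}=o(T),\qquad N\sim\text{Binomial}(T-1,1/J).$$
Conditional independence of the cells now gives $\operatorname{Var}(R_1+R_2)\le CJ+o(T)=o(T)$.

Finally, the estimates in (5), which also hold within each fold, show that $\mathbb E\hat\varepsilon_T^2$ and $\mathbb E\hat\delta_T^2$ are $O(\log m/m)$ for $\pi\equiv\phi_1$. The oracle central limit theorem of Section A.4 and the bound (4) complete the proof. The same estimates verify the conditions of Theorem 3 for the A2IPW estimator. ∎
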